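\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Vg}{V_N^{\mathrm{glob}}}
\newcommand{\Vl}{V_N^{\mathrm{loc}}}
\newcommand{\hn}{$\mathcal{H}_2$}
\DeclareMathOperator{\tr}{tr}

\title{Counterflow Lets Noisy, Spatially Invariant Integral Control\\ Scale Like Static Feedback in Every Dimension but Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under measurement noise, distributed averaging integral control is known to make large lattice networks less coherent than static feedback does. That conclusion was reached for reflection symmetric interactions and decoupled coordinates. We determine the best-achievable \hn{} scalings of the same controller without these two assumptions. The position feedback and the averaging filter are both open to design, but all gains are local, spatially invariant and independent of the network size $N$, and every nonzero spatial frequency must be stable. Letting information travel in opposite directions in the two layers lowers the optimal global error variance in dimensions $d=1,2,3,4$ from $N^3,\,N,\,N^{1/3},\,\log N$ to $N,\,N^{1/3},\,\log N,\,1$, and makes the local error variance bounded. For $d=2$, the growth exponent of these designs is set by the irrationality exponent of a ratio of two gains. If the $d$ coordinates of each agent may also be coupled, the scaling of static feedback is attained in every dimension except $d=3$. On the three-dimensional lattice, bounded global variance is possible if and only if the number of coordinates per agent is even. The obstruction for an odd number extends to integral controllers of any finite order that take velocities as input and have noise in every state.
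\end{abstract}

\section{Introduction}

A recurring question in the control of large networks is which performance limitations are forced by locality, and which belong only to a particular family of control laws. The answer decides whether a badly scaling design can be repaired locally or must be replaced by one with long-range communication. A standard setting for this question is a lattice of double integrators under stochastic forcing, with performance measured by the growth of nodal variance in the network size, that is, by the network's \emph{coherence}~\cite{BJMP}.

With absolute velocity and relative position measurements, static feedback has bounded global variance in three or more lattice dimensions~\cite{BJMP}. Distributed averaging integral control has bounded variance in all dimensions if its measurements are exact~\cite{TS17,TMSB}. Tegling and Sandberg~\cite{TS}, building on~\cite{FTS}, showed that measurement noise reverses this comparison. The global variance then grows like $N^3$ on a ring of $N$ agents, against $N$ for static feedback, and is bounded only from dimension five on. Their remedies are gains or communication windows that depend on $N$, or a central integrator.

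The controller in~\cite{TS} has two network layers, one carrying the position feedback and one aligning the integral states. Both are taken to be reflection symmetric and to act identically and separately on each coordinate. These assumptions are inherited from the noiseless analysis in~\cite{TMSB}, where they serve chiefly to ease computation. The question of this paper is what happens under noise when each layer is given a direction of its own. The reason to ask is that the slow dynamics are governed by the \emph{product} of the two layers. Two symmetric layers multiply to a fourth spatial derivative, whereas two layers with opposite drifts multiply to a second derivative with the sign of a diffusion. We call this arrangement \emph{counterflow}.

We find the best-achievable scalings for fixed, local, spatially invariant gains when either or both assumptions are removed; see Table~\ref{tab}. Counterflow alone gains one lattice dimension. Together with coordinate coupling, it recovers the scaling of static feedback with nearest-neighbor interactions in every dimension but three. In dimension three a logarithmic divergence remains for every such design, ultimately because a real polynomial of odd degree has a real root. The improvement requires freedom to design the position feedback, as in formation control. We prove that it is unavailable within this class if that feedback is symmetric, as in a power network.

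Asymmetric interactions are known to help in some platoon problems~\cite{BMH,HMV} and to destroy stability in other large networks~\cite{TBS}. The \hn{} performance of static feedback over directed and matrix-weighted graphs is studied in~\cite{OMG,FHM}, and closed loops containing products of Laplacians are designed in~\cite{HT}. To our knowledge, the noise-induced scalings of~\cite{TS} have not been examined in these settings. The closest mathematical precedent is due to Chatterjee~\cite[Theorems 2.4--2.6]{Cha}. He showed that the least nonzero singular value of the generator of a biased walk on a torus is governed by Diophantine approximation, and that its best order on $\Z_L^2$ is $L^{-4/3}$. Our estimate of the slowest decoupled mode follows his idea. Our coupled design is Wilson's lattice Dirac operator~\cite{Wil}, and the odd-degree observation is the simplest case of the theory in~\cite{ALP}. The decoupled variance density has the form familiar from smectic liquid crystals, where the logarithm in three dimensions is the Landau--Peierls divergence~\cite{GP}. Our contributions are the reduction of the noisy control problem to singular values, the resulting scalings, and matching lower bounds over all admissible designs.

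Section~\ref{sec:setup} describes the model and Section~\ref{sec:results} states the main results. Section~\ref{sec:density} develops bounds on the \hn{} norm density, from which the results are proved in Section~\ref{sec:proofs}. Two examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:discussion} discusses scope and open questions.

\section{Problem setup}\label{sec:setup}

\subsection{Definitions}
The network is the torus $\Z_L^d$, with $N=L^d$ sites and unit vectors $e_1,\dots,e_d$. We write $a\lesssim b$ if $a\le Kb$ for a constant $K$, and $a\sim b$ if $a\lesssim b\lesssim a$. Constants may depend on the design and the noise intensity, but not on $L$ or on frequency variables. Statements involving $L$ are meant for all sufficiently large $L$. The Euclidean norm is $|\cdot|$ and the induced matrix norm is $\|\cdot\|$.

A \emph{local operator} $F$ is a convolution $(Fx)_k=\sum_l f_{k-l}x_l$ with a finitely supported array of real matrices $f_k$ that does not depend on $L$. Its symbol is $\hat F(\theta)=\sum_k f_ke^{-i\theta\cdot k}$, for $\theta\in[-\pi,\pi]^d$. The nonzero frequencies of the torus are $\theta=2\pi n/L$ with $n$ in
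\[
\Lambda_L=\big(\Z^d\cap(-L/2,L/2]^d\big)\setminus\{0\}.
\]

\subsection{System dynamics and integral control}
Each site has a position, a velocity and an integral state $x_k,v_k,z_k\in\R^m$. In~\cite{TS} the number of coordinates is $m=d$. The plant and the controller are
\begin{align}
\dot x&=v, & \dot v&=Fx+Gv+u+w,\label{eq:plant}\\
u&=z, & \dot z&=-c_o(v+\varepsilon\eta)+Az.\label{eq:dapi}
\end{align}
Here $F,G,A$ are local operators and $c_o,\varepsilon>0$ are fixed. All components of the disturbance $w$ and the measurement noise $\eta$ are independent white noises of unit intensity. \emph{Static feedback} means $u=0$. A \emph{design} is a choice of all operators and gains. It is \emph{admissible} if it satisfies the next two assumptions, both taken from~\cite{TS}.

\begin{ass}[Relative feedback]\label{ass:rel}
$\hat F(0)=0$ and, in~\eqref{eq:dapi}, $\hat A(0)=0$.
\end{ass}
\begin{ass}[Stability]\label{ass:stab}
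The symbol $\hat{\mathcal A}(\theta)$ of the closed-loop system matrix is Hurwitz for every $\theta\in[-\pi,\pi]^d\setminus\{0\}$.
\end{ass}

The two remaining assumptions of~\cite{TS} are optional here:
\begin{itemize}
\item[(S)] \emph{Reflection symmetry:} all arrays are even, as in $f_k=f_{-k}$.
\item[(D)] \emph{Coordinate decoupling:} all array entries are multiples of the identity.
\end{itemize}
We set $\Phi=-\hat F$. By Assumption~\ref{ass:rel},
\begin{equation}\label{eq:drift}
\Phi(\theta)=iM(\theta)+O(|\theta|^2),\qquad M(\theta)=\sum_k(\theta\cdot k)f_k .
\end{equation}
The real matrix $M(\theta)$, which is linear in $\theta$, is called the \emph{drift} of $F$. It vanishes under~(S).

\subsection{Counterflow designs}
Choose weights $b_1,\dots,b_d>0$ and real symmetric $m\times m$ matrices $\Gamma_j$ with $\|\Gamma_j\|\le1$. Put $P_j^\pm=(I\pm\Gamma_j)/2$ and
\begin{equation}\label{eq:design}
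(Fx)_k=\sum_{j=1}^d b_j\big[P_j^+(x_{k-e_j}-x_k)+P_j^-(x_{k+e_j}-x_k)\big],\qquad G=-g_oI,\qquad A=\kappa F^T.
\end{equation}
Transposition exchanges $P_j^+$ and $P_j^-$, so the integral states travel against the position information. The gains are required to satisfy
\begin{equation}\label{eq:gains}
g_o>0,\qquad 0<\kappa\le\frac{g_o}{12\beta},\qquad c_o\ge 2\max\Big\{g_o^2,\frac{64\beta^2}{g_o^2}\Big\},
\end{equation}
where $\beta=2\sum_jb_j$. None of these conditions involves $N$. The choice $\Gamma_j=0$ satisfies (S) and (D), and the choice $\Gamma_j=I$ satisfies (D) only.

\section{Performance of symmetric vs.\ directed integral control}\label{sec:results}

As in~\cite{TS}, performance is measured by the steady-state per-site variances of the global and local errors,
\[
\Vg=\lim_{t\to\infty}\mathbb E\Big|x_k-\frac1N\sum_lx_l\Big|^2,\qquad
\Vl=\lim_{t\to\infty}\sum_{j=1}^d\mathbb E|x_k-x_{k-e_j}|^2 .
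\]
A function $U(N)$ is the \emph{best-achievable scaling} of a variance $V_N$ in a class of designs if every admissible design in the class has $V_N\gtrsim U(N)$, and some admissible design in the class has $V_N\lesssim U(N)$.

\begin{table}[ht]
\centering\small
\caption{Best-achievable scalings for $m=d$. Rows (ii)--(iv) concern the noisy controller~\eqref{eq:dapi}. Row (i) holds with or without (S) and (D), and row (ii) with or without (D).}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|ccccc|ccc|}
\hline
&\multicolumn{5}{c|}{\textbf{Global error}}&\multicolumn{3}{c|}{\textbf{Local error}}\\
\hfill $d$&$1$&$2$&$3$&$4$&$\ge5$&$1$&$2$&$\ge3$\\
\hline
(i) Static feedback&$N$&$\log N$&$1$&$1$&$1$&$1$&$1$&$1$\\
(ii) (S) imposed&$N^3$&$N$&$N^{1/3}$&$\log N$&$1$&$N$&$\log N$&$1$\\
(iii) Only (D) imposed&$N$&$N^{1/3}$&$\log N$&$1$&$1$&$1$&$1$&$1$\\
(iv) Neither imposed&$N$&$\log N$&$\log N$&$1$&$1$&$1$&$1$&$1$\\
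\hline
\end{tabular}
\end{table}

\begin{theorem}[Best-achievable scalings]\label{thm:table}
Let $m=d$. The best-achievable scalings are those of Table~\ref{tab}. In each of rows (ii)--(iv) and for each $d$, one nearest-neighbor design of the form \eqref{eq:design}--\eqref{eq:gains} attains both the global and the local entry.
\end{theorem}

With both (S) and (D) imposed, rows (i) and (ii) are the results of~\cite{BJMP} and~\cite{TS}. Rows (i) and (iv) differ in a single entry, which the next theorem explains.

\begin{theorem}[Parity in three dimensions]\label{thm:parity}
Let $d=3$ and $m\ge1$. The system \eqref{eq:plant}--\eqref{eq:dapi} has an admissible design with bounded $\Vg$ if and only if $m$ is even. If $m$ is odd, the best-achievable scaling of $\Vg$ is $\log N$.
\end{theorem}

The entry $N^{1/3}$ in row (iii) has an arithmetic origin. For $b=(b_1,b_2)$, let $\tau$ be the supremum of all $t$ for which $|b\cdot n|\le|n|^{1-t}$ has infinitely many solutions $n\in\Z^2$. If $b_2/b_1$ is rational then $\tau=\infty$. Otherwise $\tau$ is the irrationality exponent of $b_2/b_1$, which can take every value in $[2,\infty]$; see~\cite{Bug}.

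\begin{theorem}[Dependence on the gain ratio]\label{thm:arith}
Let $d=2$, and take the design \eqref{eq:design}--\eqref{eq:gains} with $\Gamma_1=\Gamma_2=I$. Then
\[
\limsup_{L\to\infty}\frac{\log\Vg}{\log N}=\frac{\tau-1}{\tau+1},
\]
where the right side is $1$ if $\tau=\infty$. In particular, every exponent in $[1/3,1]$ occurs.
\end{theorem}

\subsection{Limitations for controllers of higher order}
The lower bounds do not depend on having just one integral state per coordinate. Replace~\eqref{eq:dapi} by
\begin{equation}\label{eq:general}
u=C\xi,\qquad\dot\xi=A\xi+Bv+\varepsilon\eta,
\end{equation}
where $A,B,C$ are local operators and $\xi_k,\eta_k\in\R^{n_c}$ for any fixed $n_c$. Every controller state is thus exposed to noise. In place of $\hat A(0)=0$ we require \emph{integral action}: there is an $n_c\times m$ matrix $R$ with
\begin{equation}\label{eq:R}
\hat A(0)R=0,\qquad \hat C(0)R=I .
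\end{equation}
This says that the controller can hold any uniform input at zero velocity error. The controller~\eqref{eq:dapi} is the case $B=-c_oI$, $C=I$, $R=I$, after a rescaling of $\varepsilon$.

\begin{theorem}[Any finite order]\label{thm:order}
Consider \eqref{eq:plant} and \eqref{eq:general} with $\hat F(0)=0$, condition~\eqref{eq:R} and Assumption~\ref{ass:stab}. For any $m$:
\begin{enumerate}
\item[(a)] Both variances are at least of the order in row (i).
\item[(b)] If $F$ has zero drift, both variances are at least of the order in row (ii).
\item[(c)] If $d=3$ and $m$ is odd, then $\Vg\gtrsim\log N$.
\item[(d)] If $d=2$ and $F$ satisfies (D), then $\limsup_{L\to\infty}\Vg/N^{1/3}>0$.
\end{enumerate}
\end{theorem}

\section{The \hn{} norm density without symmetry}\label{sec:density}

\subsection{From densities to scalings}
The Fourier transform splits the closed loop into systems $(\hat{\mathcal A}(\theta),\mathcal B)$, where $\mathcal B$ is the constant input matrix of the noises. Let $H_\theta(s)$ be the transfer matrix from $(w,\eta)$ to $x$ at frequency $\theta\neq0$. The \emph{\hn{} norm density} is $p(\theta)=\|H_\theta\|_{\mathcal H_2}^2$. It equals the trace of the position block of the solution $X$ to
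\begin{equation}\label{eq:lyap}
\hat{\mathcal A}(\theta)X+X\hat{\mathcal A}(\theta)^*+\mathcal B\mathcal B^*=0 .
\end{equation}
Let $\hat l(\theta)=\sum_j2(1-\cos\theta_j)\sim|\theta|^2$. Parseval's identity gives, as in~\cite{TMSB},
\begin{equation}\label{eq:sums}
\Vg=\frac1N\sum_{n\in\Lambda_L}p(2\pi n/L),\qquad \Vl=\frac1N\sum_{n\in\Lambda_L}(\hat l\,p)(2\pi n/L).
\end{equation}
We need a version of~\cite[Lemma 4.2]{TMSB} for cones.

\begin{lemma}\label{lem:sum}
For $r\ge0$, the quantity $N^{-1}\sum_{n\in\Lambda_L}|2\pi n/L|^{-r}$ is of order $L^{r-d}$ if $d<r$, of order $\log L$ if $d=r$, and of order $1$ if $d>r$. The same holds if $2\pi n/L$ is restricted to the intersection of a nonempty open cone with a ball about the origin.
\end{lemma}
\begin{proof}
For all large $j$, an open cone contains $\sim2^{jd}$ integer points with $2^j\le|n|<2^{j+1}$. In both cases the quantity is therefore of order $L^{r-d}\sum_{1\le 2^j\lesssim L}2^{j(d-r)}$.
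\end{proof}

\subsection{The density under counterflow}
The next proposition reduces both stability and performance to the singular values of $\Phi$. No normality or condition on the eigenvalues of $\Phi$ is needed.

\begin{proposition}\label{prop:density}
Let $\Phi$ be an invertible complex $m\times m$ matrix with $\|\Phi\|\le\beta$, and let~\eqref{eq:gains} hold. Then the system
\[
\dot x=v,\qquad\dot v=-\Phi x-g_ov+z+w,\qquad\dot z=-c_o(v+\varepsilon\eta)-\kappa\Phi^*z
\]
is asymptotically stable, and its squared \hn{} norm $p$ from $(w,\eta)$ to $x$ satisfies
\[
\tfrac29\,Q\le p\le\tfrac83\,Q,\qquad Q=\frac{m(1+\kappa g_o)}{g_oc_o}+\frac{c_o\varepsilon^2}{\kappa}\tr\big((\Phi^*\Phi)^{-1}\big).
\]
\end{proposition}
\begin{proof}
Write $g=g_o$, $c=c_o$ and $S=\kappa\Phi^*\Phi$. Eliminating $v$ and $z$ gives
\[
\chi(s)x=(s+\kappa\Phi^*)w-c\varepsilon\eta,\qquad \chi(s)=(s+\kappa\Phi^*)(s^2+gs+\Phi)+cs,
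\]
and the closed-loop eigenvalues are the zeros of $\det\chi$. Split $\chi=\chi_0+s\Delta$, where
\[
\chi_0(s)=(s^3+gs^2+cs)I+S,\qquad\Delta(s)=\Phi+\kappa(s+g)\Phi^* .
\]
In an orthonormal eigenbasis of $S$, the matrix $\chi_0$ is diagonal with entries $q_\sigma(s)=s^3+gs^2+cs+\sigma$, where $\sigma$ runs over the eigenvalues of $S$. Put $\omega_0=\sqrt{c/2}\ge\max\{g,8\beta/g\}$. Then $c\ge16\beta$, so $0<\sigma\le\kappa\beta^2\le gc/4$. Each $q_\sigma$ is thus Hurwitz by Routh's criterion.

For real $\omega\ne0$,
\[
\frac{q_\sigma(i\omega)}{i\omega}=c-\omega^2+i\Big(g\omega-\frac\sigma\omega\Big).
\]
If $|\omega|\le\omega_0$, the real part is at least $\omega_0^2\ge g\omega_0$. If $|\omega|\ge\omega_0$, then $\sigma\le g\omega^2/2$, and the imaginary part has modulus at least $g|\omega|/2$. Hence
\begin{equation}\label{eq:qbound}
|q_\sigma(i\omega)|\ge\tfrac g2|\omega|\max\{|\omega|,\omega_0\}.
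\end{equation}
Also $\|\Delta(i\omega)\|\le\beta+\sqrt2\kappa\beta\max\{|\omega|,\omega_0\}$. On the whole imaginary axis we therefore have
\begin{equation}\label{eq:smallgain}
\|s\chi_0^{-1}\Delta\|\le\frac{2\beta}{g\omega_0}+\frac{2\sqrt2\kappa\beta}{g}\le\frac12 .
\end{equation}
The monic cubic matrix polynomials $\chi_0+ts\Delta$, $0\le t\le1$, are thus invertible on that axis. Their determinants have the same number of zeros in the right half-plane, namely none. This proves stability.

Next, $\chi^{-1}=(I+s\chi_0^{-1}\Delta)^{-1}\chi_0^{-1}$. By~\eqref{eq:smallgain}, the first factor has singular values in $[2/3,2]$ on the imaginary axis. So $\frac49p_0\le p\le4p_0$, where $p_0$ is the squared \hn{} norm of $\chi_0^{-1}[\,s+\kappa\Phi^*,\ -c\varepsilon I\,]$. The squared Frobenius norm of this matrix at $s=i\omega$ is
\[
\tr\Big[(\chi_0\chi_0^*)^{-1}\big((\omega^2+c^2\varepsilon^2)I+\kappa S+i\omega\kappa(\Phi-\Phi^*)\big)\Big].
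\]
The last term is odd in $\omega$ and integrates to zero. The standard integrals
\[
\|1/q_\sigma\|_{\mathcal H_2}^2=\frac{g}{2\sigma(gc-\sigma)},\qquad\|s/q_\sigma\|_{\mathcal H_2}^2=\frac1{2(gc-\sigma)}
\]
now give
\[
p_0=\sum_\sigma\frac{1+\kappa g+gc^2\varepsilon^2/\sigma}{2(gc-\sigma)} .
\]
Since $\frac34gc\le gc-\sigma\le gc$, we obtain $\frac12Q\le p_0\le\frac23Q$.
\end{proof}

\begin{corollary}\label{cor:density}
Every design \eqref{eq:design}--\eqref{eq:gains} is admissible. Its drift is $M(\theta)=\sum_jb_j\theta_j\Gamma_j$, and
\begin{equation}\label{eq:density}
p(\theta)\sim\tr\big((M(\theta)^2+|\theta|^4I)^{-1}\big).
\end{equation}
If $w$ is constant and $\eta=0$, then $v_k\to0$ and $u_k\to-N^{-1}\sum_lw_l$ at every site.
\end{corollary}
\begin{proof}
We have $\Phi=WI+iT$, where $W=\sum_jb_j(1-\cos\theta_j)\sim|\theta|^2$ and $T=\sum_jb_j\Gamma_j\sin\theta_j$ is real symmetric. Thus $\Phi^*\Phi=W^2I+T^2$ is invertible for $\theta\ne0$. The $j$th summand of $\Phi$ has norm at most $2b_j$, and the symbol of $F^T$ is $-\Phi^*$. So Proposition~\ref{prop:density} applies. By Weyl's inequality, the eigenvalues of $T$ and $M(\theta)$ differ by $O(|\theta|^3)=O(W)$. This gives~\eqref{eq:density}; the constant term of $Q$ is absorbed because the right side is bounded away from zero.

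For constant $w$, each mode $\theta\neq0$ converges to an equilibrium. There $v=0$, hence $\Phi^*z=0$, hence $z=0$. The network averages obey the stable system $\dot{\bar v}=-g_o\bar v+\bar z+\bar w$, $\dot{\bar z}=-c_o\bar v$, so $\bar v\to0$ and $\bar z\to-\bar w$.
\end{proof}

Counterflow therefore keeps the two properties for which~\eqref{eq:dapi} is used: zero stationary velocity error and equal sharing of the load among the integrators.

\subsection{Lower bounds on the density}
We now consider any system as in Theorem~\ref{thm:order}. Define
\[
\delta(\theta)=\|\hat A(\theta)R\|+\|\hat C(\theta)R-I\|.
\]
By~\eqref{eq:R}, $\delta(\theta)\lesssim|\theta|$. For the controller~\eqref{eq:dapi}, $\delta(\theta)=\|\hat A(\theta)\|$. The first lemma exhibits a slowly growing deformation that very little noise can produce.

\begin{lemma}\label{lem:slow}
If $\theta\neq0$, $0<s\le1$ and $\delta(\theta)\,\sigma_{\min}(\Phi(\theta))\le s$, then $p(\theta)\gtrsim1/s$. For admissible static feedback, the same conclusion holds if $\sigma_{\min}(\Phi(\theta))\le s$.
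\end{lemma}
\begin{proof}
Take a unit vector $h$ with $|\Phi h|=\sigma_{\min}(\Phi)$. The vectors $x=h$, $v=sh$, $\xi=R\Phi h$ solve the Laplace-transformed equations at the point $s$ for the inputs
\[
w=(s^2-s\hat G)h-(\hat CR-I)\Phi h,\qquad\varepsilon\eta=sR\Phi h-\hat AR\Phi h-s\hat Bh .
\]
Both inputs are $O(s)$. Since $s>0$ is not a closed-loop eigenvalue, $h=H_\theta(s)(w,\eta)$. The Cauchy--Schwarz inequality, applied to the Laplace integral of the impulse response, gives $\|H_\theta(s)\|^2\le p(\theta)/(2s)$. Hence $1\lesssim s\,p(\theta)$. For static feedback, use $w=(s^2-s\hat G+\Phi)h$.
\end{proof}

This bound often falls one power short. The second lemma recovers that power from the fact that a variance is positive on both sides of $\theta=0$.

\begin{lemma}\label{lem:even}
Let $Y$ be an open box, or a single point, and let $\Theta:(-t_0,t_0)\times Y\to(-\pi,\pi)^d$ be real analytic and nonzero for $t\ne0$. Suppose that $r$ is an even integer and that $p(\Theta(t,y))\gtrsim|t|^{1-r}$ for $t\neq0$. Then there are $t_1>0$ and a nonempty open box $Y'\subseteq Y$ (or $Y'=Y$ if $Y$ is a point) such that
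\[
p(\Theta(t,y))\gtrsim|t|^{-r}\qquad\text{for }0<|t|<t_1,\ y\in Y'.
\]
This also holds for admissible static feedback.
\end{lemma}
\begin{proof}
Equation~\eqref{eq:lyap} is a linear system whose coefficients are trigonometric polynomials in $\theta$. It is nonsingular for $\theta\ne0$ by Assumption~\ref{ass:stab}. By Cramer's rule, $p=p_1/p_2$ for real trigonometric polynomials $p_1,p_2$, where $p_2$ is the squared modulus of the system's determinant.

The analytic functions $p_j\circ\Theta$ do not vanish for $t\neq0$. They therefore factor as $t^{a_j}\psi_j(t,y)$, with $\psi_j$ analytic and $\psi_j(0,\cdot)\not\equiv0$. By analyticity there is $y_0\in Y$ with $\psi_1(0,y_0)\psi_2(0,y_0)\ne0$. Near $(0,y_0)$,
\[
p\circ\Theta=t^{a_1-a_2}\,\psi_1/\psi_2,
\]
and $\psi_1/\psi_2$ has constant sign and is bounded away from zero and infinity. Since $p>0$ for both signs of $t$, the integer $a_1-a_2$ is even. The hypothesis gives $a_1-a_2\le1-r$, and hence $a_1-a_2\le-r$.
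\end{proof}

Taking $\Theta(t,y)=t(1,y)$ with $y\in(-1,1)^{d-1}$ yields the following special case.

\begin{corollary}\label{cor:cone}
If $r$ is even and $p(\theta)\gtrsim|\theta|^{1-r}$ near the origin, then $p(\theta)\gtrsim|\theta|^{-r}$ for all small $\theta$ in some nonempty open cone.
\end{corollary}

\section{Attaining the scalings and proving their optimality}\label{sec:proofs}

\subsection{Designs with decoupled coordinates}\label{sec:decoupled}
For $\Gamma_j=0$, Corollary~\ref{cor:density} gives $p\sim|\theta|^{-4}$, which attains row (ii) by Lemma~\ref{lem:sum}. Now let $\Gamma_j=I$ for all $j$, and define
\[
h_L(n)=|b\cdot n|+\frac{|n|^2}{L},\qquad\rho_L=\min_{n\in\Z^d\setminus\{0\}}h_L(n).
\]
By~\eqref{eq:sums} and~\eqref{eq:density},
\begin{equation}\label{eq:lattice}
\Vg\sim L^{2-d}\sum_{n\in\Lambda_L}\frac1{h_L(n)^2},\qquad\Vl\sim L^{-d}\sum_{n\in\Lambda_L}\frac{|n|^2}{h_L(n)^2}.
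\end{equation}

\begin{lemma}\label{lem:count}
The sum $\sum_{n\in\Lambda_L}h_L(n)^{-2}$ is $O(\rho_L^{-2})$ if $d\le2$, and $O(\rho_L^{-2}\log L)$ if $d=3$.
\end{lemma}
\begin{proof}
The proof is a packing argument, given in the Appendix.
\end{proof}

For $t\ge1$, separating the cases $|n|\le L^{1/(t+1)}$ and $|n|>L^{1/(t+1)}$ shows that
\begin{equation}\label{eq:badly}
|b\cdot n|\gtrsim|n|^{1-t}\ \text{ for all }n\ne0\quad\Longrightarrow\quad\rho_L\gtrsim L^{-(t-1)/(t+1)}.
\end{equation}

\paragraph{Global error, $d\le3$.}
Choose $b_j=2^{(j-1)/d}$. For $n\ne0$, the number $b\cdot n$ is a nonzero algebraic integer in $\mathbb Q(2^{1/d})$. Its field norm has modulus at least one, and its images under the other $d-1$ embeddings are $O(|n|)$. So~\eqref{eq:badly} applies with $t=d$. Lemma~\ref{lem:count} and~\eqref{eq:lattice} give $\Vg\lesssim L$, $L^{2/3}$ and $\log L$ for $d=1$, $2$ and $3$, respectively. These bounds hold for every $m$.

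\paragraph{Global error, $d\ge4$.}
Here any positive $b$ will do. For $d\ge5$, use $p\lesssim|\theta|^{-4}$ and Lemma~\ref{lem:sum}. Otherwise write $n=(n_1,n')$. Comparison with an integral shows that, in any dimension and for $n'\ne0$,
\begin{equation}\label{eq:line}
\sum_{n_1\in\Z}\frac1{h_L(n)^2}\le\sum_{n_1\in\Z}\frac1{(b\cdot n)^2+|n'|^4/L^2}\lesssim\frac{L^2}{|n'|^4}+\frac{L}{|n'|^2}.
\end{equation}
The terms with $n'=0$ sum to $O(1)$. For $d=4$, summing~\eqref{eq:line} over $n'\in\Z^3$ with $0<|n'|\le L$ gives $O(L^2)$. Thus $\Vg\lesssim1$.

\paragraph{Local error.}
Again $b$ is arbitrary. For $d=1$ the summands in~\eqref{eq:lattice} are bounded. For $d\ge3$, use $\hat l\,p\lesssim|\theta|^{-2}$ and Lemma~\ref{lem:sum}. For $d=2$ we have $|n|^2\lesssim(b\cdot n)^2+n_2^2$, so~\eqref{eq:line} gives
\[
\Vl\lesssim1+L^{-2}\sum_{0<|n_2|\le L}\big(L^2n_2^{-2}+L\big)\lesssim1 .
\]
All entries of row (iii) are thus attained.

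\subsection{Designs with coupled coordinates}\label{sec:coupled}
A scalar drift vanishes on a hyperplane of frequencies. A matrix drift need not be singular on any. Let
\[
\gamma_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad\gamma_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad\text{so that}\quad(y_1\gamma_1+y_2\gamma_2)^2=|y|^2I .
\]

\paragraph{The case $d=m=2$.}
Take $\Gamma_j=\gamma_j$ and $b_1=b_2$. Then~\eqref{eq:density} reads $p\sim|\theta|^{-2}$. By Lemma~\ref{lem:sum}, $\Vg\sim\log N$ and $\Vl\sim1$.

\paragraph{The case $d=3$, $m$ even.}
By taking block diagonal copies, we may assume $m=2$. Let $\Gamma_1=\Gamma_3=\gamma_1$, $\Gamma_2=\gamma_2$ and $b=(1,1,\sqrt2)$. With $y=(n_1+\sqrt2n_3,\,n_2)$, equation~\eqref{eq:density} gives
\[
\Vg\sim\frac1L\sum_{n\in\Lambda_L}\frac1{|y|^2+|n|^4/L^2}.
\]
The terms with $n_2=0$ form the two-dimensional sum of Section~\ref{sec:decoupled}, which is $O(L^{2/3})$. For the other terms, $|y|\ge1$ and
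\[
|y|^2+|n|^4/L^2\ge|y|^{7/4}\big(|n|^2/L\big)^{1/4}\gtrsim|y|^{7/4}(1+|n_3|)^{1/2}L^{-1/4}.
\]
For fixed $n_3$, the vector $y$ lies in a translate of $\Z^2$ and $1\le|y|\lesssim L$, so $\sum|y|^{-7/4}\lesssim L^{1/4}$. Moreover $\sum_{|n_3|\le L}(1+|n_3|)^{-1/2}\lesssim L^{1/2}$. These terms therefore sum to $O(L)$, and $\Vg\lesssim1$.

\subsection{Limitations that hold for every design}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
(a) We have $\delta\,\sigma_{\min}(\Phi)\lesssim|\theta|^2$. Lemma~\ref{lem:slow} gives $p\gtrsim|\theta|^{-2}$ near the origin, and Lemma~\ref{lem:sum} concludes.

(b) If $M=0$, then $\delta\,\sigma_{\min}(\Phi)\lesssim|\theta|^3$, so $p\gtrsim|\theta|^{-3}$ near the origin. Corollary~\ref{cor:cone} improves this to $|\theta|^{-4}$ on a cone. Apply Lemma~\ref{lem:sum} with $r=4$ for the global error and $r=2$ for the local error.

(c) The polynomial $D(\theta)=\det M(\theta)$ is zero or homogeneous of odd degree $m$. We first find linearly independent $k_1,k_2,k_3\in\Z^3$, a bounded open interval $J$ and a bounded real analytic function $\zeta$ on $J$ with
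\[
D\big(k_1+yk_2+\zeta(y)k_3\big)=0\qquad(y\in J).
\]
This is trivial if $D\equiv0$. Otherwise choose the vectors so that $D(k_3)\ne0$. For each $y$, the polynomial $D(k_1+yk_2+\zeta k_3)$ has degree exactly $m$ in $\zeta$, and so has a real root. Its largest real root is a semialgebraic function of $y$. Such a function is analytic outside a finite set~\cite{BCR}, which gives $J$.

Now put
\[
\Theta(t,y,\lambda)=t\big(k_1+yk_2+\zeta(y)k_3\big)+\lambda t^2k_3,\qquad(y,\lambda)\in J\times(0,1).
\]
By~\eqref{eq:drift}, $\Phi(\Theta)$ is within $O(t^2)$ of a singular matrix. Also $\delta(\Theta)\lesssim|t|$. Lemma~\ref{lem:slow} gives $p(\Theta)\gtrsim|t|^{-3}$ for small $t\neq0$. By Lemma~\ref{lem:even}, there are open intervals $J_1,J_2$ and $t_1>0$ such that $\Theta\in(-\pi,\pi)^3$ and
\[
p(\Theta)\gtrsim t^{-4}\qquad\text{for }0<t<t_1,\ y\in J_1,\ \lambda\in J_2 .
\]
It remains to count torus frequencies in this region. For integers $n_1>0$, $n_2$, $n_3$, the frequency $\frac{2\pi}L(n_1k_1+n_2k_2+n_3k_3)$ equals $\Theta(t,y,\lambda)$ when
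\[
t=\frac{2\pi n_1}{L},\qquad n_2=yn_1,\qquad n_3=\zeta(y)n_1+\frac{2\pi n_1^2}{L}\lambda .
\]
Let $K\sqrt L\le n_1<t_1L/(2\pi)$, with $K$ a large constant. Then there are $\gtrsim n_1$ integers $n_2$ with $y\in J_1$. For each of them, there are $\gtrsim n_1^2/L$ integers $n_3$ with $\lambda\in J_2$. The resulting frequencies are distinct, so
\[
\Vg\gtrsim\frac1{L^3}\sum_{n_1}n_1\cdot\frac{n_1^2}L\cdot\Big(\frac L{n_1}\Big)^4=\sum_{n_1}\frac1{n_1}\gtrsim\log L .
\]

(d) By (b) we may assume $M\ne0$. Then $M(\theta)$ is a constant multiple of $(\mu\cdot\theta)I$ for a unit vector $\mu$. Suppose first that $\mu\cdot n=0$ for some nonzero $n\in\Z^2$. Lemmas~\ref{lem:slow} and~\ref{lem:even}, with $\Theta(t)=tn$, give $p(2\pi n/L)\gtrsim L^4$, and so $\Vg\gtrsim N$.

Otherwise let $e$ be a unit vector orthogonal to $\mu$, and put $\Theta(t,\lambda)=te+\lambda t^2\mu$. The same lemmas give $p(\Theta)\gtrsim t^{-4}$ for small $t\neq0$ and $\lambda$ in an open interval $J_2\subseteq(1,2)$. By Dirichlet's theorem there are arbitrarily large $n\in\Z^2$ with $0<\mu\cdot n\lesssim1/|n|$. We have $2\pi n/L=\Theta(t,\lambda)$ for
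\[
t=\frac{2\pi\,e\cdot n}{L},\qquad\lambda=\frac{L\,\mu\cdot n}{2\pi(e\cdot n)^2}.
\]
For each large such $n$, choose an integer $L$ with $\lambda\in J_2$. Then $L\gtrsim|n|^3$, so $t$ is small and $\Vg\gtrsim L^{-2}(L/|n|)^4\gtrsim L^{2/3}$.
\end{proof}

For the controller~\eqref{eq:dapi} under (D), counterflow is the only way to improve on row (ii). Treat the symbols as scalars, and write $\Phi=i\mu\cdot\theta+O(|\theta|^2)$ and $-\hat A=i\nu\cdot\theta+O(|\theta|^2)$ with $\mu,\nu\in\R^d$.

\begin{proposition}\label{prop:necessary}
Consider an admissible design of \eqref{eq:plant}--\eqref{eq:dapi} satisfying (D). If $\mu=0$ or $\nu=0$, both variances are at least of the order in row (ii). Otherwise $\nu$ is a negative multiple of $\mu$. In either case, $\Vg\gtrsim N^{1/3}$ if $d=2$.
\end{proposition}
\begin{proof}
If $\mu=0$ or $\nu=0$, then $\delta\,\sigma_{\min}(\Phi)=|\hat A\Phi|\lesssim|\theta|^3$, and the proof of Theorem~\ref{thm:order}(b) applies.

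Suppose both are nonzero. The characteristic polynomial of one coordinate is $(s-\hat A)(s^2-\hat Gs+\Phi)+c_os$. At $\theta=0$ it has the simple root $s=0$. By the implicit function theorem, this root continues as
\[
s(\theta)=\frac{(\mu\cdot\theta)(\nu\cdot\theta)}{c_o}+O(|\theta|^3).
\]
Assumption~\ref{ass:stab} forces $(\mu\cdot\theta)(\nu\cdot\theta)\le0$ for all $\theta$, so $\nu$ is a negative multiple of $\mu$. Consequently $|\hat A\Phi|\lesssim(|\mu\cdot\theta|+|\theta|^2)^2$. For $d=2$, Dirichlet's theorem gives, for every large $L$, a nonzero $n\in\Z^2$ with
\begin{equation}\label{eq:dirichlet}
|n|\lesssim L^{1/3},\qquad|\mu\cdot n|\lesssim L^{-1/3}.
\end{equation}
At $\theta=2\pi n/L$, Lemma~\ref{lem:slow} gives $p\gtrsim L^{8/3}$. This single term in~\eqref{eq:sums} shows that $\Vg\gtrsim L^{2/3}$.
\end{proof}

\subsection{Proofs of the remaining theorems}

\begin{proof}[Proof of Theorems~\ref{thm:table} and~\ref{thm:parity}]
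Row (i) is attained by $\Phi=\hat l\,I$ and $G=-g_oI$, for which $p=m/(2g_o\hat l)$; see~\cite{BJMP,TS}. For any admissible static feedback, Lemma~\ref{lem:slow} gives $p\gtrsim|\theta|^{-1}$ near the origin. Corollary~\ref{cor:cone} and Lemma~\ref{lem:sum} then give the lower bounds of row (i).

Rows (ii) and (iii) are attained in Section~\ref{sec:decoupled}. The designs for row (iii) also attain row (iv) if $d\ne2$, and Section~\ref{sec:coupled} covers $d=2$. The lower bounds of row (ii) follow from Theorem~\ref{thm:order}(b), and those of row (iv) from Theorem~\ref{thm:order}(a) and (c). Row (iii) needs only the further bound in Proposition~\ref{prop:necessary}.

In Theorem~\ref{thm:parity}, even $m$ is treated in Section~\ref{sec:coupled}. For odd $m$, combine Section~\ref{sec:decoupled} with Theorem~\ref{thm:order}(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arith}]
By~\eqref{eq:dirichlet} with $\mu=b$, we have $\rho_L\lesssim L^{-1/3}$. A minimizer of $h_L$ thus has $|n|^2\le L\rho_L\lesssim L^{2/3}$ and lies in $\Lambda_L$. With~\eqref{eq:lattice} and Lemma~\ref{lem:count}, this gives $\Vg\sim\rho_L^{-2}$.

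Let $1<t<\tau$. There are arbitrarily large $n$ with $|b\cdot n|\le|n|^{1-t}$. For $L=\lceil|n|^{1+t}\rceil$ we get $\rho_L\le2|n|^{1-t}$, so $\Vg\gtrsim N^{(t-1)/(t+1)}$ along these sizes. If $t>\tau$, then $b_2/b_1$ is irrational and~\eqref{eq:badly} applies, so $\Vg\lesssim N^{(t-1)/(t+1)}$ for all large $L$. If $\tau=\infty$, the upper bound $\Vg\lesssim N$ follows from $\rho_L\ge1/L$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Vehicles on a ring}
Let $d=m=1$ and $b_1=b$. With $\Gamma_1=1$, each vehicle measures the distance to its predecessor and receives the integral state of its follower:
\[
\dot v_k=b(x_{k-1}-x_k)-g_ov_k+z_k+w_k,\qquad\dot z_k=\kappa b(z_{k+1}-z_k)-c_o(v_k+\varepsilon\eta_k).
\]
Here $|\Phi|^2=b^2\hat l$, and $N^{-1}\sum_{n\in\Lambda_L}1/\hat l(2\pi n/L)=(N^2-1)/(12N)$. Under~\eqref{eq:gains}, Proposition~\ref{prop:density} gives, for every $N\ge2$,
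\[
\Vg\le\frac83\Big(\frac{1+\kappa g_o}{g_oc_o}+\frac{c_o\varepsilon^2}{12\kappa b^2}\,N\Big).
\]
The only growing term is proportional to $\varepsilon^2$, whereas static feedback has linear growth even with perfect sensors. Splitting the same gains equally between the two neighbors gives $\Vg\sim N^3$. Receiving the integral state from the predecessor instead violates Assumption~\ref{ass:stab}, by Proposition~\ref{prop:necessary}.

\subsection{A planar formation}
Let $d=m=2$, and let each vehicle follow its western and southern neighbors, so that $\Gamma_j=I$. Equal weights give $\rho_L\sim1/L$ and $\Vg\sim N$, which is no better than the symmetric design. The ratio $b_2/b_1=\sqrt2$ gives $N^{1/3}$.

The coupled design $\Gamma_j=\gamma_j$ gives $\log N$. Its matrices $P_j^\pm$ are rank-one projections. A vehicle compares its first coordinate with its western neighbor and its second with its eastern neighbor. It compares their sum with its southern neighbor and their difference with its northern neighbor. This takes four scalar relative measurements per vehicle, as does the decoupled design. The values $b_1=b_2=\kappa=1/4$, $g_o=3$ and $c_o=18$ satisfy~\eqref{eq:gains}.

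\section{Discussion}\label{sec:discussion}

\subsection{The roles of the two layers}
The scalings of~\cite{TS} are more rigid than was known in one respect and less so in another. If the position feedback has no drift, Theorem~\ref{thm:order}(b) shows that no controller of the form~\eqref{eq:general} with integral action improves them, whatever its order or asymmetry. If both layers can be directed, the original controller improves every unbounded entry, and its tuning needs no knowledge of $N$.

\subsection{Sensitivity to the gains}
For $d\ge2$ the decoupled designs are fragile, since Proposition~\ref{prop:necessary} requires exactly opposite drifts. The ring design and the coupled planar design, both of which have $\Phi^*\Phi\sim|\theta|^2I$, tolerate small spatially invariant errors.

To see this, perturb the arrays of $F$ and $A$ by at most $\alpha\le1$ on a fixed window, keeping Assumption~\ref{ass:rel}. The symbols change by $O(\alpha|\theta|)$, so $\chi(i\omega)$ changes by $O(\alpha(|\theta|^2+|\omega|+\omega^2))$. From~\eqref{eq:qbound} and $\operatorname{Re}q_\sigma(i\omega)=\sigma-g_o\omega^2$ we get $|q_\sigma(i\omega)|\gtrsim\sigma+|\omega|+\omega^2$, where $\sigma\sim|\theta|^2$. Hence $\|\chi_0^{-1}(\chi-\chi_0)\|\le3/4$ on the imaginary axis for small $\alpha$, independently of $\theta$. The change in the numerator contributes a term of bounded \hn{} norm. The proof of Proposition~\ref{prop:density} therefore still gives stability and $p\lesssim|\theta|^{-2}$.

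\subsection{Other networks and controllers}
Proposition~\ref{prop:density} is not confined to lattices. Let $F=-\mathcal L$ and $A=-\kappa\mathcal L^T$, where $\mathcal L$ is the Laplacian of a strongly connected, weight-balanced digraph with $\|\mathcal L\|\le\beta$. Both operators preserve the subspace of zero-mean vectors and are invertible on it. With $G=-g_oI$ and~\eqref{eq:gains}, the loop is thus stable on that subspace, and $\Vg\sim1+N^{-1}\sum_i\sigma_i(\mathcal L)^{-2}$. The sum runs over the nonzero singular values, and the constants do not depend on the graph.

Our lower bounds, in contrast, rely on spatial invariance and fixed gains. They also do not cover controllers with noise-free internal states or with relative positions as inputs. We have not determined whether spatially varying local gains in \eqref{eq:plant}--\eqref{eq:dapi} can remove the logarithm in three dimensions.

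\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:count}}
Write $\rho=\rho_L$. We claim that, for $t\ge1$,
\begin{equation}\label{eq:count}
\#\{n\in\Z^d:h_L(n)\le t\rho\}\lesssim t^{(d+1)/2}.
\end{equation}
Use orthonormal coordinates whose first axis is parallel to $b$. Put $a_2=\sqrt{\rho L}$ and $a_1=\min\{\rho/|b|,a_2\}$. The points being counted lie in a box of half-width $ta_1$ along the first axis and $\sqrt t\,a_2$ along the others. Cover this box by $O(t\cdot t^{(d-1)/2})$ cells of side $a_1/(3\sqrt d)$ along the first axis and $a_2/(3\sqrt d)$ along the others. The difference $n$ of two integer points in one cell has $|b\cdot n|\le\rho/3$ and $|n|^2/L\le\rho/9$. Then $h_L(n)<\rho$, so $n=0$. This proves~\eqref{eq:count}.

On $\Lambda_L$ we have $1/L\le\rho\le h_L(n)\lesssim L$. Grouping the terms according to $2^j\rho\le h_L(n)<2^{j+1}\rho$ gives
\[
\sum_{n\in\Lambda_L}h_L(n)^{-2}\lesssim\rho^{-2}\sum_{0\le j\lesssim\log L}2^{j(d-3)/2}.
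\]
The last sum is $O(1)$ for $d\le2$ and $O(\log L)$ for $d=3$. \qed

\end{document}
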